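# A HALVING PROOF OF THE SECOND-ORDER PERCEPTRON BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order Perceptron algorithm of Cesa-Bianchi, Conconi, and Gentile has a mistake bound governed by the spectrum of the misclassified instances. We give a short proof of this bound, with the same constants and no added assumptions. The algorithm predicts the label that carries more Gaussian mass, so a mistake leaves it with the smaller share, as in the Halving algorithm. Comparing the final mass with the initial one gives the theorem. The proof uses the Gaussian integral, the inequality $\cosh s\le e^{s^2/2}$, and the Cauchy–Schwarz inequality. It needs no lemma on how an inverse or a determinant changes under an update, and no regret bound. The same argument covers kernels and a variant that averages over the algorithm's parameter.

**Key words.** mistake bounds, second-order Perceptron, Halving algorithm, method of mixtures

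**AMS subject classifications.** 68Q32, 68W40

## 1. Introduction.

Two classical arguments bound the mistakes of an on-line classifier. The Perceptron argument [13] shows that each mistake adds little to the squared length of a vector. The Halving argument [3, 10, 11] shows that each mistake removes a fixed fraction of the weight placed on a set of hypotheses.

Cesa-Bianchi, Conconi, and Gentile [4] analyzed their second-order Perceptron algorithm in the first way. Length is there measured by the inverse of a matrix $A_k$ that changes at every mistake, and this creates two tasks. Successive inverses must be compared, which is done with the Sherman–Morrison formula. The accumulated increments $x_t^\top A_k^{-1}x_t$ must then be converted into eigenvalues, which is done with a determinant identity from [2] and an estimate now called the elliptical potential lemma. The textbook treatment [5, Chaps. 11–12] and the derivation from mirror descent [14] pass through the same sum of increments.

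In this paper we prove the main theorem of [4] in the second way, and neither task arises. The quantity we follow never increases, so there are no increments to sum. The eigenvalues enter once, through the normalizing constant of a Gaussian.

This quantity is well known. Up to a constant factor per update, it is the total weight in Vovk's aggregating algorithm for regression [15], which is the closest earlier work (see also [16]). It is also the supermartingale of the method of mixtures [1, 7]. The general passage from such martingale inequalities to on-line algorithms is developed in [8], and their link with regression is studied in [6]. Potentials of a similar shape appear in [9, 12]. Our contribution is the observation that the second-order Perceptron is a weighted majority vote for this quantity, and that this alone yields its exact mistake bound. We have not found this proof in the literature.

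The complete proof consists of formulas (2.1) and (2.2), derived in the next section, and Appendix A.

## 2. Halving and Gaussian weights.

The Halving algorithm divides its surviving hypotheses between the two labels and predicts with the larger part. After a mistake it keeps the smaller part, which is at most half of the whole. We do the same with a Gaussian weight function on $\mathbb R^n$.

For a symmetric positive definite matrix $A$ and a vector $v$, define the *mass*

$$
Z(A,v)=\int_{\mathbb R^n}e^{\theta^\top v-\frac12\theta^\top A\theta}\,d\theta
=\sqrt{\frac{(2\pi)^n}{\det A}}\;e^{\frac12 v^\top A^{-1}v}. \tag{2.1}
$$

The second equality is the usual Gaussian integral. The substitution $\theta=A^{-1}v+A^{-1/2}\xi$ has Jacobian $(\det A)^{-1/2}$ and turns the exponent into $\frac12v^\top A^{-1}v-\frac12\|\xi\|^2$.

Updating on an instance $x$ with label $y=\pm1$ will replace $(A,v)$ by $(A+xx^\top,\,v+yx)$. This multiplies the integrand by $e^{ys-s^2/2}$, where $s=\theta^\top x$. Averaged over the two labels, the multiplier is $e^{-s^2/2}\cosh s$. This is at most $1$, as one sees by comparing the power series of $\cosh s$ and $e^{s^2/2}$ and using $(2j)!\ge 2^jj!$. Therefore

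$$
\frac{Z(A+xx^\top,\,v+x)+Z(A+xx^\top,\,v-x)}{2}\;\le\; Z(A,v). \tag{2.2}
$$

In particular, *updating with the label of smaller mass cannot increase $Z$*. If each multiplier were divided by $2$, this would say that at most half of the weight survives.

**Learning model and notation.** Let $\mathcal S=((x_1,y_1),\dots,(x_T,y_T))$ be an arbitrary sequence in $\mathbb R^n\times\{-1,+1\}$. In trial $t$ the learner sees $x_t$, announces $\widehat y_t$, and is told $y_t$. We write $\mathcal M=\{t:\widehat y_t\ne y_t\}$ and $m=|\mathcal M|$. The hinge loss of a vector $u$ at margin $\gamma>0$ is

$$
D_\gamma(u;\mathcal S)=\sum_{t=1}^T\max\{0,\;\gamma-y_t\,u^\top x_t\}.
$$

We set $\operatorname{sgn}(0)=+1$.

Section 3 states the bound and compares the new proof with the earlier ones. Section 4 applies the argument to the choice of the parameter, and section 5 lists open problems.

## 3. Second-order Perceptron as a majority vote.

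Figure 3.1 recalls the algorithm of [4]. After $k$ mistakes, the columns of $X_k$ are the misclassified instances, and $v_k$ is their sum, each signed by its label. Appendix A shows that step 2 selects the label with the larger of the two masses in (2.2).

> **Parameter:** $a>0$.
> **Start** with the empty matrix $X_0$, with $v_0=0$, and with $k=1$.
> **In trial** $t=1,\dots,T$:
> 1. Read $x_t$ and form $S_t=[\,X_{k-1}\;\;x_t\,]$.
> 2. Output $\widehat y_t=\operatorname{sgn}(w_t^\top x_t)$, where $w_t=(aI_n+S_tS_t^\top)^{-1}v_{k-1}$.
> 3. Read $y_t$. If $y_t\ne\widehat y_t$, put $v_k=v_{k-1}+y_tx_t$ and $X_k=S_t$, and increase $k$ by one.
>
> FIG. 3.1. *The algorithm of Cesa-Bianchi, Conconi, and Gentile.*

In [4] the update is skipped when $x_t=0$. This makes no difference, since such an update changes neither $v$ nor $XX^\top$.

### 3.1. Analysis.

The result below is Theorem 3.1 of [4]. Its new proof is in Appendix A.

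**THEOREM 3.1.** *For every $a>0$ and every finite sequence $\mathcal S$, the algorithm in Figure 3.1 makes*

$$
m\le\inf_{\gamma>0}\,\min_{\|u\|=1}\left(\frac{D_\gamma(u;\mathcal S)}{\gamma}+\frac1\gamma\sqrt{\bigl(a+u^\top X_mX_m^\top u\bigr)\sum_{i=1}^n\ln\Bigl(1+\frac{\lambda_i}{a}\Bigr)}\right)
$$

*mistakes, where $X_mX_m^\top$ has eigenvalues $\lambda_1,\dots,\lambda_n$.*

Three remarks explain what the new proof saves. Write $A_k=aI_n+X_kX_k^\top$. Apart from a last application of the Cauchy–Schwarz inequality, which we take over from [4], the theorem rests on

$$
v_m^\top A_m^{-1}v_m\le\ln\frac{\det A_m}{\det A_0}. \tag{3.1}
$$

First, the proof of (3.1) in [4] expands $v_k^\top A_k^{-1}v_k$ at each mistake and then needs three further facts:

$$
A_k^{-1}\preceq A_{k-1}^{-1},\qquad
x_t^\top A_k^{-1}x_t=1-\frac{\det A_{k-1}}{\det A_k},\qquad
1-r\le-\ln r .
$$

Our proof uses none of them. The term $x_t^\top A_k^{-1}x_t$ is the same for both labels, so it never has to be evaluated. Nor are these facts used in deriving (2.1), which is a change of variables for a single matrix. Consecutive states are compared only through the scalar inequality $\cosh s\le e^{s^2/2}$.

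Second, (3.1) also follows by applying the square-loss regret bound of Vovk [15] and Azoury and Warmuth [2] to the mistaken trials. That moves the work into the regret bound. Its algebraic proofs use the same matrix facts. Vovk's proof uses the Gaussian integral, as we do, but also needs the mixability of the square loss and the computation of a real-valued prediction that attains it. The Bayesian analysis of ridge regression in [16] computes a predictive density and then applies the determinant identity. Here these steps give way to (2.2) and the fact that the smaller of two numbers is at most their average.

Third, the proof explains the form of the algorithm and of the bound. The current instance enters the matrix in step 2 because the learner compares two possible next states, and both contain $x_tx_t^\top$. The sum of logarithms measures how much the Gaussian has shrunk in volume.

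### 3.2. The use of kernel functions.

Let $K$ be a positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H_K$. The kernel algorithm is Figure 3.1 run on the vectors $K(x_t,\cdot)$. The usual reduction to finite dimension (see, e.g., [16]) recovers Corollary 3.4 of [4].

**COROLLARY 3.2.** *For all $\gamma>0$ and all $f\in\mathcal H_K$ of norm one, the kernel algorithm satisfies*

$$
\gamma m\le \sum_{t=1}^T\max\{0,\gamma-y_tf(x_t)\}+\sqrt{\Bigl(a+\sum_{t\in\mathcal M}f(x_t)^2\Bigr)\sum_i\ln\Bigl(1+\frac{\lambda_i}{a}\Bigr)},
$$

*where the $\lambda_i$ are the eigenvalues of $[K(x_s,x_t)]_{s,t\in\mathcal M}$.*

*Proof.* The run takes place in any finite-dimensional subspace containing all the $K(x_t,\cdot)$. Identify such a subspace with a Euclidean space, and let $u$ be the orthogonal projection of $f$ onto it. Then $\|u\|\le1$ and $\langle u,K(x_t,\cdot)\rangle=f(x_t)$, so $u^\top A_mu\le a+\sum_{t\in\mathcal M}f(x_t)^2$. Now apply (A.1) and (A.2), noting that $X_mX_m^\top$ and the Gram matrix $X_m^\top X_m$ have the same nonzero eigenvalues. ∎

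## 4. Averaging over parameter $a$.

The best value of $a$ is not known in advance, and [4] asks for better ways of adapting it. Since (2.2) is preserved by positive linear combinations, the same proof handles several values at once. Given $a_1,\dots,a_N>0$, define for positive semidefinite $C$

$$
W(C,v)=\frac1N\sum_{j=1}^N\frac{Z(a_jI_n+C,\,v)}{Z(a_jI_n,\,0)} .
$$

Each term is explicit by (2.1). The *averaged algorithm* is Figure 3.1 with step 2 replaced by the following: output a label $y$ that maximizes $W(S_tS_t^\top,\,v_{k-1}+yx_t)$. Placing a prior on a tuning parameter is a standard device; see, e.g., [9, 16]. Appendix B proves the resulting bound.

**THEOREM 4.1.** *On every finite sequence $\mathcal S$, the averaged algorithm satisfies, for all $j\le N$, all $\gamma>0$, and all unit vectors $u$,*

$$
m\le\frac{D_\gamma(u;\mathcal S)}{\gamma}+\frac1\gamma\sqrt{\bigl(a_j+u^\top X_mX_m^\top u\bigr)\Bigl(2\ln N+\sum_{i=1}^n\ln\Bigl(1+\frac{\lambda_i}{a_j}\Bigr)\Bigr)},
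$$

*where $X_mX_m^\top$ has eigenvalues $\lambda_1,\dots,\lambda_n$.*

Thus the parameter in the bound may be chosen after the run, at the price of $2\ln N$ inside the square root. Note that $X_m$ here collects the mistakes of the averaged algorithm itself.

## 5. Conclusions and open problems.

The second-order Perceptron is a majority vote with Gaussian weights, and its mistake bound follows from the fact that the final mass is at most the initial mass.

Two questions remain. First, we have not reproved the bounds in [4] for the variants with an increasing parameter and with a pseudoinverse. An equally short proof for the latter would have to deal with the divergence of (2.1) for singular $A$. Second, a direct implementation of the averaged algorithm stores one matrix for each $a_j$. We do not know whether its bound can be attained at the computational cost of a single value.

## Appendix A. Proof of Theorem 3.1.

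Let $A_k=aI_n+X_kX_k^\top$, with $A_0=aI_n$. Suppose that the $k$th mistake occurs in trial $t$. Then $A_k=A_{k-1}+x_tx_t^\top$ and $w_t=A_k^{-1}v_{k-1}$. For $y=\pm1$, the only term of

$$
(v_{k-1}+yx_t)^\top A_k^{-1}(v_{k-1}+yx_t)
$$

that depends on $y$ is the cross term $2y\,w_t^\top x_t$. By (2.1), the prediction $\widehat y_t$ therefore maximizes $Z(A_k,v_{k-1}+yx_t)$ over the two labels, and the true label $y_t=-\widehat y_t$ minimizes it. A minimum is at most an average, so (2.2) gives

$$
Z(A_k,v_k)\le Z(A_{k-1},v_{k-1}).
$$

Hence $Z(A_m,v_m)\le Z(aI_n,0)$. By (2.1), this says that

$$
v_m^\top A_m^{-1}v_m\le\ln\frac{\det A_m}{a^n}=\sum_{i=1}^n\ln\Bigl(1+\frac{\lambda_i}{a}\Bigr). \tag{A.1}
$$

For any $u\in\mathbb R^n$ and $\gamma>0$, the definition of the hinge loss and the Cauchy–Schwarz inequality give

$$
\gamma m-D_\gamma(u;\mathcal S)\le\sum_{t\in\mathcal M}y_t\,u^\top x_t=u^\top v_m\le\sqrt{\bigl(u^\top A_mu\bigr)\bigl(v_m^\top A_m^{-1}v_m\bigr)} . \tag{A.2}
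$$

If $\|u\|=1$, then $u^\top A_mu=a+u^\top X_mX_m^\top u$. Substituting (A.1) into (A.2) and dividing by $\gamma$ proves the theorem. ∎

## Appendix B. Proof of Theorem 4.1.

Applying (2.2) to each term of $W$ shows that the average of $W(C+xx^\top,v+yx)$ over $y=\pm1$ is at most $W(C,v)$. A mistake selects the smaller of these two values, so $W(X_mX_m^\top,v_m)\le W(0,0)=1$. All terms of $W$ are positive, and thus each of the $N$ ratios is at most $N$. By (2.1),

$$
v_m^\top\bigl(a_jI_n+X_mX_m^\top\bigr)^{-1}v_m\le2\ln N+\sum_{i=1}^n\ln\Bigl(1+\frac{\lambda_i}{a_j}\Bigr).
$$

Inequality (A.2) does not depend on the prediction rule. Using it with $a=a_j$ completes the proof. ∎

## REFERENCES

[1] Y. Abbasi-Yadkori, D. Pál, and Cs. Szepesvári, *Improved algorithms for linear stochastic bandits*, in Advances in Neural Information Processing Systems 24, 2011.

[2] K. Azoury and M. Warmuth, *Relative loss bounds for on-line density estimation with the exponential family of distributions*, Machine Learning, 43 (2001), pp. 211–246.

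[3] J. Barzdin and R. Freivald, *On the prediction of general recursive functions*, Soviet Math. Dokl., 13 (1972), pp. 1224–1228.

[4] N. Cesa-Bianchi, A. Conconi, and C. Gentile, *A second-order Perceptron algorithm*, SIAM J. Comput., 34 (2005), pp. 640–668.

[5] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press, Cambridge, UK, 2006.

[6] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy, *Self-normalized martingales and uniform regret bounds for linear regression*, arXiv:2605.01628, 2026.

[7] V. de la Peña, T. L. Lai, and Q.-M. Shao, *Self-Normalized Processes: Limit Theory and Statistical Applications*, Springer, Berlin, 2009.

[8] D. Foster, A. Rakhlin, and K. Sridharan, *Online learning: Sufficient statistics and the Burkholder method*, arXiv:1803.07617, 2018.

[9] W. Koolen and T. van Erven, *Second-order quantile methods for experts and combinatorial games*, arXiv:1502.08009, 2015.

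[10] N. Littlestone, *Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm*, Machine Learning, 2 (1988), pp. 285–318.

[11] N. Littlestone and M. Warmuth, *The weighted majority algorithm*, Inform. and Comput., 108 (1994), pp. 212–261.

[12] Z. Mhammedi and W. Koolen, *Lipschitz and comparator-norm adaptivity in online learning*, arXiv:2002.12242, 2020.

[13] A. Novikoff, *On convergence proofs on Perceptrons*, in Proceedings of the Symposium on the Mathematical Theory of Automata, Vol. XII, 1962, pp. 615–622.

[14] F. Orabona, K. Crammer, and N. Cesa-Bianchi, *A generalized online mirror descent with applications to classification and regression*, Machine Learning, 99 (2015), pp. 411–435.

[15] V. Vovk, *Competitive on-line statistics*, Internat. Statist. Rev., 69 (2001), pp. 213–248.

[16] F. Zhdanov and V. Vovk, *Competing with Gaussian linear experts*, arXiv:0910.4683, 2009.
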